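# Inference Subject to Bounded Distribution Shift: Two Open Cases for Credal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

If every conditional distribution in a Bayesian network may drift within its own budget, how large can a posterior probability become? This is the inference problem for *credal networks*. The complexity classification of Mauá, de Campos, Benavoli and Antonucci (2014) left two cases open: hidden Markov models under strong independence, and binary polytrees under epistemic irrelevance. We show that both are intractable. Our formulation follows the treatment of group disparities under bounded shift due to Chen, Raab, Wang and Liu. We first show that the disparities among three hidden states form a vector in a plane, which a known transition can rotate and an uncertain transition can reflect. It follows that smoothing is NP-complete with three hidden states, although it is tractable with two. We then extend the hardness to one fixed model and, when the number of states grows, to approximation. Finally, we prove that epistemic inference in binary polytrees is #P-hard, even without evidence. All of these results hold for arbitrarily small budgets.

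## 1 Introduction

The tables of a Bayesian network are often estimated on a *source* population and used on a different *target* population. When the change cannot be modelled, one can allow each row of each table to move within a bound and report the extreme values of the posterior of interest. The resulting model is a credal network [6]. It has two standard interpretations. Under *strong independence*, the target is a Bayesian network on the same graph. Under *epistemic irrelevance*, the shift at a node may also depend on the node's non-descendants.

Mauá et al. [15] classified the complexity of inference under both interpretations, leaving unresolved the two bold entries of Table 1. We know of no later resolution of either. This paper proves hardness for both.

| Network | Strong independence | Epistemic irrelevance |
|---|---|---|
| Hidden Markov model (HMM), query at the last state | P [15] | P [8] |
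| HMM, two hidden states | P [11] | P [8] |
| HMM, three or more hidden states | **NP-complete** (Theorem 4.1) | P [8] |
| Tree | NP-hard [15] | P [8] |
| Binary polytree | P [11] | **#P-hard** (Theorem 5.2) |
| Ternary polytree | NP-hard [15] | NP-hard [15] |

*Table 1: The complexity of bounding a posterior probability.*

Our starting point lies in algorithmic fairness. Chen et al. [5] bound the disparity between groups when each group's distribution shifts within its own budget. We generalize the first of their ideas below, and the other two have loose analogues in our proofs:

- A shift in labels reaches outcomes through one factor, the difference $\beta^+-\beta^-$ between true and false positive rates (their Theorem 5.2).
- The extremes of a conditional rate can be read from an angle in a plane (their Appendix D).
- A Lipschitz condition bounds the effect of a vector of shifts by a linear function (their Theorem 3.2).

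Chen et al. use these ideas to obtain upper bounds. We instead build networks in which the exact worst case encodes a hard problem. The link is that a posterior exceeds its prior exactly when the queried state makes the evidence more likely than the other states do on average. This is a disparity, with states playing the role of groups.

### 1.1 Related Work

**Tractable inference:** Fagiuoli and Zaffalon [11] give a polynomial-time algorithm for binary polytrees under strong independence. De Cooman et al. [8] give one for trees under epistemic irrelevance. Mauá et al. [15] show that the two interpretations agree for queries about the last state of an HMM. Under strong independence, there is a fully polynomial approximation scheme when both the treewidth and the number of states are bounded [16].

**Hardness:** De Campos and Cozman [7] prove hardness for general polytrees. The closest work to ours is [15], which proves NP-hardness for strong inference in trees with one ternary variable and for epistemic inference in ternary polytrees. Those trees are not HMMs. The polytree result uses networks on which the two interpretations coincide, and by [11] such networks are tractable when they are binary. See [14] for a survey and Appendix B for the origins of our other techniques.

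### 1.2 Our Contributions

Our first result is that strong inference is NP-complete for HMMs with three hidden states (Theorem 4.1). It remains NP-complete for a single time-homogeneous model whose only input is the observation sequence (Theorem 4.2). When the number of states grows, hardness begins one step before the last state (Proposition 4.3), and no nontrivial additive approximation exists for general queries unless P = NP (Theorem 4.4).

Our second result is that epistemic inference is #P-hard for binary polytrees (Theorem 5.2). This also strengthens the known NP-hardness for ternary polytrees.

## 2 Formulation

*Notation is collected in Appendix A, and every proof appears in Appendix C.*

### 2.1 Source Networks

The source $\mathcal S$ is a Bayesian network with finite variables and rational tables. A **row** $r$ is a node together with a configuration of its parents, and $p_r$ is the corresponding conditional distribution. A **polytree** is a network whose underlying undirected graph is a tree.

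An **HMM** is a chain $X_0\to\dots\to X_N$ in which each $X_t$ has one observable child $O_t$. Queries concern a hidden variable, and evidence concerns the observable ones.

### 2.2 Row-Wise Bounded Shift

Let $D(q\,\|\,p)$ be the total variation distance if the support of $q$ lies within that of $p$, and $\infty$ otherwise. As in [5], shifts are limited by a vector of budgets $\mathbf B=(B_r)$. The permitted values of row $r$ are
$$\mathcal K_r=\{q: D(q\,\|\,p_r)\le B_r\}.$$

These sets define a separately specified credal network. In our constructions, every row with a positive budget is supported on at most four outcomes. The results therefore hold whether credal sets are given by vertices or by inequalities.

**Definition 2.1.** A *strong target* is a Bayesian network on the graph of $\mathcal S$ in which each row $r$ belongs to $\mathcal K_r$.

**Definition 2.2.** An *epistemic target* is a joint distribution with the following property. For every node and every positive-probability configuration of its non-descendants, the conditional distribution of the node belongs to $\mathcal K_r$, where $r$ is the row selected by its parents.

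An HMM is *homogeneous* if its source tables and budgets do not depend on time. Its targets may still use different rows at different times.

### 2.3 Supremal Posteriors

**Definition 2.3.** For a query $X=a$ and evidence $e$, let
$$v_{\rm str}=\sup_{\mathcal T\text{ strong}}\Pr_{\mathcal T}(X=a\mid e),\qquad v_{\rm epi}=\sup_{\mathcal T\text{ epistemic}}\Pr_{\mathcal T}(X=a\mid e).$$
*Strong inference* and *epistemic inference* ask whether the respective value exceeds a given rational $\rho$.

The suprema range over targets with $\Pr_{\mathcal T}(e)>0$, which in our constructions means all targets. Taking the convex hull of the strong targets, as is customary, does not change $v_{\rm str}$.

Throughout, $B_0\in(0,1/4]$ is an arbitrary fixed rational. **Every hardness result holds with all budgets at most $B_0$.**

## 3 General Tools

Consider a chain with $k$ states, and let $V_t(i)$ be the probability of a final event given $X_t=i$. Then $V_t=P_tV_{t+1}$, where $P_t$ is the transition matrix. We follow the differences between the entries of $V_t$ as $t$ decreases.

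### 3.1 Sensitivity Matrices

**Definition 3.1.** The *disparity vector* of $V\in\mathbb R^k$ is $d=\Delta V\in\mathbb R^{k-1}$, where
$$d_1=\frac{V(1)-V(k)}2,\qquad d_j=V(j)-\frac{V(1)+V(k)}2\quad(1<j<k).$$
Let $Ud=(d_1,\dots,d_{k-1},-d_1)$. The *sensitivity* of a stochastic matrix $P$ is $J(P)=\Delta PU$.

Write $\|A\|$ for the largest absolute row sum of $A$.

**Lemma 3.2.** *For every stochastic $P$, we have $\Delta PV=J(P)\Delta V$. Moreover, if $A$ is a $(k-1)\times(k-1)$ matrix, $\lambda>0$, and $\lambda\|A\|\le 1/(2k)$, then*
$$P_{A,\lambda}=\tfrac1k\mathbf 1\mathbf 1^\top+\lambda UA\Delta$$
*is stochastic, has entries at least $1/(2k)$, and has sensitivity $\lambda A$.*

For $k=2$ and rows $(\beta^\pm,1-\beta^\pm)$, the sensitivity is the label-shift factor $\beta^+-\beta^-$ of [5]. For $k=3$ it is, up to scale, an arbitrary linear map of the plane.

### 3.2 Geometric Structure

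Let $k\ge3$ and $Rd=(d_2,0,d_3,\dots,d_{k-1})$.

**Definition 3.3.** An *$A$-step* is a transition with source $P_{A,\lambda}$ and zero budgets. A *mirror step* has source $P_{R,\lambda}$, budget $\lambda/2$ on row 2, and zero budget elsewhere. A vector $d$ is *aligned* if $|d_j|\le|d_1|$ for all $j$.

**Lemma 3.4.** *The possible images of an aligned vector $d$ under a mirror step are exactly*
$$\lambda\,(d_2,\;s\,d_1,\;d_3,\dots,d_{k-1}),\qquad s\in[-1,1].$$

Apart from scaling and a swap of coordinates, the two extreme shifts either preserve $d$ or reflect it.

**Lemma 3.5.** *Fix $V_N$ in a chain of $A$-steps and mirror steps. Suppose that every sequence of choices $s=\pm1$ presents an aligned vector to each mirror step. Then any linear function of $\Delta V_0$ attains its maximum over strong targets at such a sequence.*

## 4 Strong Independence

### 4.1 Three Hidden States

**Theorem 4.1.** *Strong inference is NP-complete for HMMs with three hidden states and binary observations. Hardness holds even if all probabilities are positive, only the last observation is informative, and each transition matrix has at most one uncertain row.*

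The reduction alternates rotations and mirror steps, so the angle of the disparity vector evolves as $\varphi\mapsto\pm\varphi+\theta_j$. The final disparity is proportional to the cosine of a signed sum of the $\theta_j$. Maximizing it solves Partition. By [11], three states is the smallest number for which hardness can hold, unless P = NP.

### 4.2 A Fixed Model

The preceding reduction stores the instance in the transition matrices. It can be stored in the observations instead.

**Theorem 4.2.** *There is a homogeneous HMM with 32 hidden states and one uncertain row, together with a state $a$, for which the following problem is NP-complete: given an observation sequence, decide whether $v_{\rm str}>1/2$ for the query $X_0=a$.*

### 4.3 Many Hidden States

We now let the number of states be part of the input.

**Proposition 4.3.** *Strong inference is NP-complete for HMMs with only two time steps and a query about $X_0$.*

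**Theorem 4.4.** *For every fixed rational $\epsilon\in(0,1/2)$, it is NP-hard to distinguish HMMs with $v_{\rm str}\ge1-\epsilon$ from HMMs with $v_{\rm str}\le\epsilon$.*

Thus the algorithm for last-state queries [15] cannot be extended by even one step, and the approximation scheme of [16] needs its bound on the number of states even for HMMs, unless P = NP.

## 5 Epistemic Irrelevance

We next consider a predictor $\hat Y$ that depends on a binary label $Y$ and binary features $Z_1,\dots,Z_n$. Under epistemic irrelevance, each value $z$ of the features acts as a group with its own label shift. These shifts are coupled, because the features must also respect their budgets given the label.

Fix rationals $u_1,\dots,u_n,K\ge1$ and $\theta$. Write $u^z=\prod_i u_i^{z_i}$, and define
$$\Phi(K)=\sum_{z\in\{0,1\}^n}\min(u^z,K),\qquad L=\max\Big\{K,\ \prod_i(1+u_i)\Big\}.$$
The network $\mathcal N(u,K,\theta)$ has three parts.

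- **Roots.** These satisfy $\Pr(Z_i=1)\in[\frac12,\frac{u_i}{1+u_i}]$ and $\Pr(Y=1)\in[\frac12,\frac K{1+K}]$. The source probabilities are the midpoints, and the budgets are the half-widths.
- **Gates.** These are deterministic: $W_1=Z_1$ and $W_i=W_{i-1}\vee Z_i$.
- **Leaf.** It has zero budgets and $\Pr(\hat Y=1\mid Y=y,W_n=w)=\frac12+\frac{c(y,w)}{4\max|c|}$, where
$$c(1,1)=1,\qquad c(1,0)=c(0,1)=-L,\qquad c(0,0)=2^nL+1-\theta.$$

This is a binary polytree. The query is $\hat Y=1$, and there is no evidence.

**Theorem 5.1.** *In $\mathcal N(u,K,\theta)$,*
$$v_{\rm epi}>\tfrac12\iff\Phi(K)>\theta,\qquad\qquad v_{\rm str}>\tfrac12\iff 2^n>\theta.$$

Here $L$ is a Lipschitz constant for the gain available from unwanted shifts, and the leaf charges those shifts at rate $L$. The best remaining choice raises the label odds of each group $z$ until they meet either the feature limit $u^z$ or the label limit $K$. Summing over the groups is a counting problem.

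**Theorem 5.2.** *Epistemic inference in binary polytrees is #P-hard under polynomial-time Turing reductions. This holds with no evidence, threshold $1/2$, uncertainty only at the roots, and at most two parents and one child per node.*

By Toda's theorem [18], the problem lies outside the polynomial hierarchy unless that hierarchy collapses.

## 6 Comparison on a Synthetic Example

A small instance shows how the two interpretations differ. Take $n=2$, $u=(2,2)$, $K=3$ and $\theta=6$. Then $L=9$, $c(0,0)=31$ and $\Phi(3)=8$. Since $2^n<\theta$, no strong target has $\Pr(\hat Y=1)>1/2$.

Now give the roots the following joint distribution.

| $z$ | 00 | 01 | 10 | 11 |
|---|---|---|---|---|
| $Y=0$ | 1/12 | 1/12 | 1/12 | 1/12 |
| $Y=1$ | 1/12 | 2/12 | 2/12 | 3/12 |

The conditional odds of each feature lie in $[1,2]$, and those of the label lie in $[1,3]$. This is therefore an epistemic target. It has $\mathbb E[c]=(31-9-27+7)/12=1/6$, so $\Pr(\hat Y=1)=1/2+1/744$.

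## 7 Conclusion and Discussion

Both cases left open in [15] are intractable, and each interpretation of a credal network is hard on a simple family where the other is easy. The proof of Theorem 4.1 also bears on fairness. If two groups start in different states of a common uncertain three-state process, their worst-case disparity is NP-hard to compute exactly. This gives a reason to work with upper bounds such as those of [5].

Our results have two limits. First, Theorems 4.1 and 4.2 rely on very small gaps, as they must in view of [16]. Second, Theorem 5.2 is a lower bound for exact inference. We have not identified a class for which that problem is complete, or determined whether it admits an approximation scheme.

## A Notation

| Symbol | Usage |
|---|---|
| $\mathcal S,\ \mathcal T$ | Source network and target distribution |
| $\mathbf B,\ B_0$ | Vector of row budgets and a cap on its entries |
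| $v_{\rm str},\ v_{\rm epi}$ | Supremal posteriors |
| $V_t,\ \Delta V_t$ | Likelihood vector at time $t$ and its disparity vector |
| $J(P)$ | Sensitivity of a transition matrix |
| $\Phi,\ L$ | Truncated sum and Lipschitz constant of Section 5 |

## B Extended Discussion of Related Work

**Products of uncertain matrices:** Choosing an entire transition matrix at each step is the unobserved control problem, which is NP-hard [17]. When rows are chosen independently, as they are here, objectives with nonnegative weights on the initial states are tractable by monotonicity [4, 12]. A disparity has weights of both signs. Lemma 3.2 is a version of Turakainen's embedding of arbitrary matrices into stochastic ones [19]. Alternating rotations and reflections also appear, for a different purpose, in [2].

**Reductions:** The path-and-clause layout of Theorem 4.4 follows classical reductions for disjoint paths [9]. The sum $\Phi$ is closely related to the total variation distance between product distributions, shown to be #P-hard in [3]. Our counting step follows the same subset-product approach, adapted to small budgets. We use the NP-completeness of Partition, Max-Cut and 3-SAT [10], and the #P-hardness of counting perfect matchings in bipartite graphs [13].

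**Label shift:** Asiaee and Aryan [1] derive closed forms for the drift of demographic parity under one group-conditional label shift. Our hard instances compose many shifts in time (Section 4) or couple them across groups (Section 5).

## C Omitted Proofs

### Proof of Lemma 3.2

*Statement:* Disparities propagate through $J(P)$, and $P_{A,\lambda}$ is a positive stochastic matrix with sensitivity $\lambda A$.

By definition, $\Delta\mathbf 1=0$, $\Delta U=I$, and $V-U\Delta V$ is a multiple of $\mathbf 1$. Since $P\mathbf 1=\mathbf 1$, we obtain $\Delta PV=\Delta PU\Delta V$.

The same identities give $P_{A,\lambda}\mathbf 1=\mathbf 1$ and $\Delta P_{A,\lambda}U=\lambda A$. Each row of $UA$ is a row of $A$ up to sign, and the entries of $\Delta$ lie in $[-1,1]$. Hence each entry of $\lambda UA\Delta$ has absolute value at most $1/(2k)$. ∎

### Proof of Lemma 3.4

*Statement:* A mirror step sends an aligned $d$ to $\lambda(d_2,sd_1,d_3,\dots)$, for any $s\in[-1,1]$.

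Let $\Delta V=d$. The target matrices are $P_{R,\lambda}+\mathbf e_2\delta^\top$, where $\sum_i\delta_i=0$ and $\frac12\|\delta\|_1\le\lambda/2$. Every such $\delta$ is permitted, because the source entries are at least $1/(2k)>\lambda/2$.

As $\delta$ varies, $\delta^\top V$ fills the interval centered at zero with radius $\frac\lambda2(\max V-\min V)$. Since $V$ equals $Ud$ up to a constant and $d$ is aligned, this radius is $\lambda|d_1|$. Finally, $\Delta\mathbf e_2$ is the second unit vector, so the image of $d$ is $\lambda Rd$ with $\delta^\top V$ added to its second coordinate. ∎

### Proof of Lemma 3.5

*Statement:* It suffices to consider the choices $s=\pm1$.

Let $\ell$ be the linear function, and define
$$\Psi_t(d)=\max_{P_0,\dots,P_{t-1}}\ell\big(J(P_0)\cdots J(P_{t-1})d\big),$$
where the maximum is over permitted matrices. Each $\Psi_t$ is a maximum of linear functions, so it is convex. Matrices at different times are chosen independently, so $\Psi_{t+1}(d)=\max_{P_t}\Psi_t(J(P_t)d)$.

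At an $A$-step there is only one choice. At a mirror step with aligned $d$, Lemma 3.4 shows that the maximum is over a segment, so it is attained at $s=1$ or $s=-1$. Start from $\Delta V_N$ and make these choices for $t=N-1,\dots,0$. The hypothesis guarantees alignment at each mirror step reached. ∎

### Two Preliminaries for Section 4

**Membership in NP.** We have $v_{\rm str}>\rho$ exactly when some strong target satisfies $\Pr(X=a,e)-\rho\Pr(e)>0$. This expression is affine in each row, so it is maximized by choosing a vertex of each $\mathcal K_r$. These vertices have polynomial bit length. For an HMM, the forward–backward algorithm evaluates the expression in polynomial time.

**Signed sums.** Partition asks whether positive integers $a_1,\dots,a_n$ have a signed sum equal to zero. Put $m=n+2$ and
$$(b_1,\dots,b_m)=(1,4a_1,\dots,4a_n,1),\qquad C=\sum_j b_j.$$
For signs $s_1,\dots,s_{m-1}$, define
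$$S_1=1,\qquad S_{j+1}=s_jS_j+b_{j+1}.\tag{1}$$
The possible values of $S_m$ are all numbers of the form $1\pm1+4\sum_i\pm a_i$. Consequently:

- For $j<m$, the number $S_j$ is odd, so $1\le|S_j|\le C$.
- In a yes-instance, some choice of signs gives $S_m=0$.
- In a no-instance, every choice gives $|S_m|\ge2$.

### Proof of Theorem 4.1

*Statement:* Strong inference is NP-complete for HMMs with three hidden states.

**Angles.** Let $M=4C^2$ and $\zeta_j=(M+\mathrm ib_j)/(M-\mathrm ib_j)$. This complex number has rational coordinates, modulus one, and argument $\theta_j=2\arctan(b_j/M)$. For a sequence of signs, put
$$\varphi_1=\theta_1,\qquad\varphi_{j+1}=s_j\varphi_j+\theta_{j+1}.$$
Since $0\le x-\arctan x\le x^3/3$ for $x\ge0$, comparison with (1) gives
$$\Big|\varphi_j-\frac{2S_j}M\Big|\le\frac{2C^3}{3M^3}\le\frac1{2M},\qquad|\varphi_j|\le\frac{2C}M\le\frac14.\tag{2}$$

**The chain.** Set
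$$\kappa=\frac1{8M^2},\qquad\lambda=\min\Big\{B_0,\frac1{12M}\Big\},\qquad N=2(m-1).$$
The prior on $X_0$ is uniform. The evidence is $O_N=1$, with emission probabilities
$$V_N=\tfrac12\mathbf 1+\kappa\,U\big(\operatorname{Im}\zeta_1,\ \operatorname{Re}\zeta_1/M\big).$$
All earlier emissions are fair coins, so observing them has no effect. The prior and the emissions have zero budget.

We list the transitions backward in time. For $j=1,\dots,m-1$, use a mirror step followed by an $A_j$-step. For $j<m-1$, the real-linear map $A_j$ is
$$\big(\operatorname{Re}z/M,\ \operatorname{Im}z\big)\longmapsto\big(\operatorname{Im}(\zeta_{j+1}z),\ \operatorname{Re}(\zeta_{j+1}z)/M\big),\qquad z\in\mathbb C.$$
For $j=m-1$, the same input is sent to $(\operatorname{Re}(\zeta_mz),0)$.

Each $A_j$ is rational and has $\|A_j\|\le2M$, so Lemma 3.2 applies. All numbers have polynomial bit length, and all probabilities are positive in every target.

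**The largest disparity.** Fix a sequence of signs. We claim that the $j$-th mirror step receives the vector
$$\kappa\lambda^{2(j-1)}\big(\sin\varphi_j,\ \cos\varphi_j/M\big).$$
This holds for $j=1$. If it holds for some $j<m$, then (2) and $|S_j|\ge1$ give $|\tan\varphi_j|\ge|\varphi_j|\ge1/M$, so the vector is aligned. By Lemma 3.4, the mirror step outputs $\kappa\lambda^{2j-1}(\operatorname{Re}z/M,\operatorname{Im}z)$ with $z=e^{\mathrm is_j\varphi_j}$. The $A_j$-step then produces the angle $\varphi_{j+1}$, which continues the induction.

After the last step, $\Delta V_0=\Lambda(\cos\varphi_m,0)$, where $\Lambda=\kappa\lambda^N$. By Lemma 3.5, the largest value of $d_1=(\Delta V_0)_1$ over all strong targets is $\Lambda\max_s\cos\varphi_m$.

In a yes-instance, (2) gives $|\varphi_m|\le1/(2M)$ for some signs. In a no-instance, it gives $3/M\le|\varphi_m|\le1/4$ for all signs. Using $1-\varphi^2/2\le\cos\varphi\le1-\varphi^2/4$ for $|\varphi|\le1/4$, we obtain
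$$\text{yes: }\ \max d_1\ge\Lambda\Big(1-\frac1{8M^2}\Big),\qquad\text{no: }\ \max d_1\le\Lambda\Big(1-\frac9{4M^2}\Big).\tag{3}$$

**The posterior.** The second row of $A_{m-1}$ is zero. Every target therefore has $V_0=(\mu+d_1,\mu,\mu-d_1)$ for some $\mu$. Since $\mu$ is an average of entries of $V_N$, we have $|2\mu-1|\le2\kappa=1/(4M^2)$. By Bayes' rule,
$$\Pr(X_0=1\mid e)=\frac13+\frac23\cdot\frac{d_1}{2\mu}.$$
By (3), the maximum of $d_1/(2\mu)$ is at least $\Lambda(1-3/(8M^2))$ in a yes-instance and at most $\Lambda(1-2/M^2)$ in a no-instance. The threshold
$$\rho=\frac13+\frac{2\Lambda}3\Big(1-\frac1{M^2}\Big)$$
separates the two cases. ∎

### Proof of Theorem 4.2

*Statement:* Strong inference is NP-complete for one fixed homogeneous HMM.

**The model.** Take $k=4$ and $\lambda=\min\{B_0,1/32\}$. We use eight instructions. Two are called Mirror and End. The other six are the following maps $A_\sigma$, each of norm at most 4.

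| Instruction $\sigma$ | Image of $(d_1,d_2,d_3)$ |
|---|---|
| Increment | $(d_1+d_2,\ d_2,\ 2d_1+d_2+d_3)$ |
| Double | $(2d_1,\ d_2,\ 4d_3)$ |
| Halve | $(d_1/2,\ d_2,\ d_3/4)$ |
| Stretch | $(2d_1,\ d_2,\ d_3)$ |
| Shrink | $(d_1/2,\ d_2,\ d_3)$ |
| Swap | $(d_2,\ d_1,\ d_3)$ |

On a vector $(S,1,S^2)$, the first three instructions replace $S$ by $S+1$, $2S$ and $S/2$, respectively.

The hidden states are the 32 pairs $(\sigma,i)$ with $i\in\{1,2,3,4\}$. For $\sigma\ne\text{End}$, the state $(\sigma,i)$ emits $\sigma$. The state $(\text{End},2)$ emits End, and the other End states emit a ninth symbol. The transitions are as follows.

- For the six tabulated instructions, $(\sigma,i)$ moves to $(\sigma',i')$ with probability $P_{A_\sigma,\lambda}(i,i')/8$.
- The state $(\text{Mirror},i)$ moves to $(\text{Stretch},i')$ with probability $P_{R,\lambda}(i,i')$.
- End states move uniformly.

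The transition row of $(\text{Mirror},2)$ has budget $\lambda/2$, and all other budgets are zero. The prior is uniform on $a=(\text{Increment},2)$ and $(\text{Increment},3)$.

**The observations.** Given $b_1,\dots,b_m$, let $\ell$ be the least integer with $2^\ell>C$. Form a program that begins with Increment and then does the following for $j=1,\dots,m-1$.

1. Apply Stretch $\ell$ times, then Mirror, then Swap, then Shrink $\ell$ times.
2. Apply Halve $\ell$ times.
3. Read the $\ell$ binary digits of $b_{j+1}$, most significant first. For each digit, apply Double, followed by Increment if the digit is 1.

Let $o_0,\dots,o_{N-1}$ be this program in reverse order, and let $o_N=\text{End}$. The sequence has length $O(m\ell)$. Every Mirror in it is followed by Stretch, and $o_0=\text{Increment}$ because $b_m=1$.

**Correctness.** Let $V_t(i)=\Pr(o_t,\dots,o_N\mid X_t=(o_t,i))$. Then $V_N=(0,1,0,0)$, so $\Delta V_N=(0,1,0)$. Only states with first component $o_{t+1}$ can emit $o_{t+1}$. Hence $V_t$ is obtained from $V_{t+1}$ either by a mirror step or by an $A_{o_t}$-step and a factor $1/8$. Up to a fixed positive factor, the disparity vector therefore executes the program.

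The first instruction gives $(S_1,1,S_1^2)$. Suppose that round $j$ starts at $(S_j,1,S_j^2)$. Its mirror step receives $(2^\ell S_j,1,S_j^2)$, which is aligned because $1\le|S_j|<2^\ell$. With the choice $s_j=\pm1$, item 1 ends at $(s_jS_j,1,S_j^2)$. Items 2 and 3 add $b_{j+1}$ by Horner's rule, giving $(S_{j+1},1,S_{j+1}^2)$.

The posterior of $a$ exceeds $1/2$ exactly when $V_0(2)-V_0(3)>0$. This difference is $d_2-d_3$ for $d=\Delta V_0$. By Lemma 3.5, its maximum is a positive multiple of $\max_s(1-S_m^2)$, which is positive exactly in yes-instances. ∎

### Proof of Proposition 4.3

*Statement:* Strong inference is NP-complete for HMMs with two time steps.

Take a graph with $m$ edges and a desired cut size $q\in\{1,\dots,m\}$. Let $\delta=\min\{B_0,1/(8m)\}$.

The variable $X_0$ equals a special state $g$ with probability $1/2$, and is otherwise a uniformly random edge. The variable $X_1$ is a vertex. From $g$, the chain moves to a uniform endpoint of a uniform edge, with zero budget. From an edge, it moves to a uniform endpoint of that edge, with budget $B_0$. Each vertex $w$ emits $O_1=1$ with probability $x_w\in[\frac12-\delta,\frac12+\delta]$. The evidence is $O_1=1$.

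Write $\alpha=\Pr(e\mid X_0=g)$ and $\alpha'=\Pr(e\mid X_0\ne g)$. For fixed $x$, the largest value of $\alpha-\alpha'$ is
$$\frac{B_0}m\sum_{\text{edges }ww'}|x_w-x_{w'}|.$$
This is convex in $x$, so it is maximized at a corner of the box. Its maximum is thus $2\delta B_0q^*/m$, where $q^*$ is the size of a maximum cut.

The posterior of $g$ is
$$\frac12+\frac{\alpha-\alpha'}{2(\alpha+\alpha')},\qquad\text{where }|\alpha+\alpha'-1|\le2\delta.$$
Our choice of $\delta$ gives $q/(1+2\delta)>q-\frac12\ge(q-1)/(1-2\delta)$. Therefore $v_{\rm str}>\frac12+\delta B_0(q-\frac12)/m$ exactly when $q^*\ge q$. ∎

### Proof of Theorem 4.4

*Statement:* It is NP-hard to distinguish $v_{\rm str}\ge1-\epsilon$ from $v_{\rm str}\le\epsilon$.

Take a 3-CNF formula with $n$ variables and $m$ clauses. We first build an acyclic process with *switches*. A switch is a node with two successors whose transition probability may be set freely.

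- The switch for variable $i$ leads to the switches for its two literals.
- Each literal switch leads to Reject or to the switch for variable $i+1$. For $i=n$, the latter is replaced by Accept.
- Each clause uses two switches to lead to one of its three literal switches.
- The start state $g$ leads to variable 1. The start state $h$ leads to a uniformly random clause.

Let $V(g)$ and $V(h)$ be the probabilities of reaching Accept, and let $Q$ be the number of switches.

Suppose that the formula has a satisfying assignment. Send each variable to its false literal, let false literals continue, let true literals reject, and send each clause to a true literal. Then $V(g)=1$ and $V(h)=0$.

Suppose instead that the formula is unsatisfiable. We claim that every setting of the switches satisfies
$$V(g)\le mV(h).\tag{4}$$
Both sides are affine in each switch probability, so it suffices to check deterministic settings. For these, $V(g)\in\{0,1\}$. If $V(g)=1$, declare the literals on the path from $g$ to be false. Some clause then has all its literals on that path, so it leads to Accept. This gives $V(h)\ge1/m$ and proves (4).

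**Small budgets.** Let $\gamma=\epsilon^2/(2mQ)$. Replace each switch by the majority of $\ell$ coin tosses, where $\ell$ is odd and $e^{-2B_0^2\ell}\le\gamma$. It suffices to take $\ell=O(B_0^{-2}\log(1/\gamma))$. The states of this gadget record the switch, the number of tosses and the number of heads. Each toss has source probability $1/2$ and budget $B_0$.

Every target induces some probability at each switch, so (4) still holds for unsatisfiable formulas. By Hoeffding's inequality, either exit of a gadget can be given probability at least $1-\gamma$. A satisfiable formula therefore has a target with $V(g)\ge1-Q\gamma\ge1/2$ and $V(h)\le Q\gamma$.

**The HMM.** Place $g$ and $h$ at time 0, and assign later times to the other nodes in topological order. Subdivide arcs with deterministic delay states so that each node can be visited only at its own time. Make Accept and Reject absorbing. The evidence is a final observation indicating Accept. This HMM has polynomial size.

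Give $g$ prior odds $\epsilon/m$ against $h$. For an unsatisfiable formula, (4) bounds the posterior odds of $g$ by $\epsilon$. For a satisfiable formula, some target has posterior odds at least $\epsilon/(2mQ\gamma)=1/\epsilon$. The corresponding posteriors are at most $\epsilon$ and at least $1-\epsilon$. ∎

### Proof of Theorem 5.1

*Statement:* In $\mathcal N(u,K,\theta)$, we have $v_{\rm epi}>1/2$ exactly when $\Phi(K)>\theta$, and $v_{\rm str}>1/2$ exactly when $2^n>\theta$.

**The epistemic targets.** Order the nodes with the roots first, followed by $W_1,\dots,W_n,\hat Y$. The non-descendants of each non-root are exactly the nodes preceding it. The constraints at non-roots therefore say precisely that the joint distribution is a distribution on $(Z,Y)$ multiplied by the given tables.

The non-descendants of a root are the other roots and some gates that are functions of those other roots. The constraint at a root thus concerns only its conditional odds given the other roots.

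Let $\omega_y(z)$ be proportional to $\Pr(Z=z,Y=y)$. The root constraints are equivalent to
$$\omega_y(z)\le\omega_y(z+\mathbf e_i)\le u_i\,\omega_y(z)\quad\text{whenever }z_i=0,\qquad\omega_0(z)\le\omega_1(z)\le K\omega_0(z).\tag{5}$$
When a conditioning event has probability zero, the corresponding inequalities hold trivially. By (5), $\omega_0(0)=0$ would force $\omega\equiv0$. We may therefore normalize so that $\omega_0(0)=1$.

By the definition of the leaf, $\Pr(\hat Y=1)-\frac12$ has the same sign as
$$G(\omega)=\sum_{y,z}c\big(y,\mathbb 1[z\ne0]\big)\,\omega_y(z).$$
Put $\delta_0=\omega_1(0)-1$, and put $\delta_z=\omega_0(z)-1$ for $z\ne0$. These numbers are nonnegative by (5). Substituting the values of $c$ gives
$$G(\omega)=1+\sum_{z\ne0}\omega_1(z)-L\sum_z\delta_z-\theta.\tag{6}$$

**A Lipschitz bound.** For $z\ne0$, the constraints (5) imply
$$\omega_1(z)\le\min\big\{u^z(1+\delta_0),\ K(1+\delta_z)\big\}\le\min(u^z,K)+u^z\delta_0+K\delta_z.$$
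Sum over $z\ne0$. Since $\sum_zu^z=\prod_i(1+u_i)\le L$ and $K\le L$, and since $z=0$ contributes 1 to $\Phi(K)$,
$$1+\sum_{z\ne0}\omega_1(z)\le\Phi(K)+L\sum_z\delta_z.$$
Together with (6), this gives $G(\omega)\le\Phi(K)-\theta$.

**Attainment.** Take $\omega_0(z)=1$ and $\omega_1(z)=\min(u^z,K)$. These weights satisfy (5), because $1\le\omega_1\le K$ and
$$\min(t,K)\le\min(u_it,K)\le u_i\min(t,K)\qquad(t\ge0).$$
Every $\delta_z$ vanishes, so $G(\omega)=\Phi(K)-\theta$. This proves the first equivalence.

**The strong targets.** Here the roots are independent, with odds $\alpha_i\in[1,u_i]$ for $Z_i$ and $\alpha_0\in[1,K]$ for $Y$. Let $\Pi=\prod_{i=1}^n(1+\alpha_i)$, which lies in $[2^n,L]$. Equation (6) becomes
$$G=1+\alpha_0(\Pi-1)-L(\alpha_0-1)-L(\Pi-2^n)-\theta.$$
This is nonincreasing in both $\alpha_0$ and $\Pi$. Its maximum is $2^n-\theta$, attained when all odds equal 1. ∎

### Proof of Theorem 5.2

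*Statement:* Epistemic inference in binary polytrees is #P-hard.

We count the perfect matchings of a bipartite graph with $h$ vertices and $n\ge1$ edges.

**Encoding.** Assign distinct odd primes $p_w\ge(h+1)/B_0$ to the vertices. By Chebyshev's bounds, such primes can be chosen of polynomial magnitude and found in polynomial time. Put
$$\xi_w=\frac{p_w+1}{p_w},\qquad u_i=\xi_w\xi_{w'}\ \text{ for the $i$-th edge }ww',\qquad K_0=\prod_w\xi_w.$$

The numbers $\xi_w$ are multiplicatively independent. To see this, take integers $k_w$ that are not all zero, and let $p_w$ be the largest prime with $k_w\ne0$. For $p_{w'}\le p_w$, the number $p_{w'}+1$ is even and smaller than $2p_w$, so $p_w$ does not divide it. The exponent of $p_w$ in $\prod_{w'}\xi_{w'}^{k_{w'}}$ is therefore $-k_w\ne0$.

View $z\in\{0,1\}^n$ as a set of edges. Then $u^z=\prod_w\xi_w^{\deg_z(w)}$, so $u^z=K_0$ exactly when $z$ is a perfect matching.

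**Counting.** Let $\tau=\prod_wp_w^{-n}$. The numbers $1$, $K_0$ and all the $u^z$ are integer multiples of $\tau$. In particular, $K_0-\tau\ge1$. For every integer multiple $t$ of $\tau$,
$$2\min(t,K_0)-\min(t,K_0-\tau)-\min(t,K_0+\tau)=\tau\,\mathbb 1[t=K_0].$$
Setting $t=u^z$ and summing over $z$, the number of perfect matchings is
$$\frac{2\Phi(K_0)-\Phi(K_0-\tau)-\Phi(K_0+\tau)}\tau.$$

**Budgets.** Every $u_i$, and each of the three values of $K$, is at most
$$\Big(1+\frac{B_0}{h+1}\Big)^{h+1}\le e^{B_0}\le1+2B_0.$$
The interval $[\frac12,\frac t{1+t}]$ has half-width $\frac{t-1}{4(t+1)}$. All budgets are therefore at most $B_0$.

**The reduction.** Each of the three values of $\Phi$ is a multiple of $\tau$ in $[0,2^{n+1}]$. By Theorem 5.1, one epistemic inference query on $\mathcal N(u,K,\theta)$ decides whether $\Phi(K)>\theta$. Binary search recovers all three values with $O(n+\log(1/\tau))$ queries, each of polynomial size. This counts the perfect matchings in polynomial time. ∎
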